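\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\renewcommand{\labelenumi}{\roman{enumi})}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
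\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Multivariate Vandermonde matrices with logarithmically separated nodes
have subexponential condition numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Vandermonde matrices with $q$-separated nodes on the torus of dimension $d\ge2$
and with $N$ frequencies in each coordinate.
If $qN\ge 2\log d+4$, we show that the smallest singular value is at least $(N-5/q)^{d/2}$.
Equispaced nodes rule out any constant below $1$ in place of $5$.
Under this separation condition, the worst-case condition number is therefore
$\exp(\Theta(d/\log d))$, whereas the previous bound for logarithmic separation was superexponential in $d$.
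The constant $5$ can be lowered to any number above $1$ if $qN$ exceeds a suitable multiple of $d/\log d$.
We also show that, for large $d$ and $\log d\le qN\le\sqrt d$, no band-limited minorant of the cube
gives a bound of this strength.
\end{abstract}

\section{Introduction}

The sensitivity of subspace methods for sparse frequency estimation is governed by the smallest
singular value of a rectangular Vandermonde matrix, see for example \cite{Mo15,LLF20}.
For $q$-separated nodes on the unit circle and $N>1/q$ frequencies, all squared singular values lie
between $N-1/q$ and $N+1/q$ \cite{Mo15,AB19}.
The proof uses Selberg's majorant and minorant of an interval.
The upper bound passes to $d$ variables by taking tensor products.
The lower bound does not pass in this way, since the minorant changes sign.

Several substitutes are known.
Kunis, M\"oller, Peter and von der Ohe \cite{KMPO18} proved full rank for $qN$ of order $\log d$.
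Kunis, Nagel and Strotmann \cite{KNS21} made this quantitative, and theirs is the work closest to ours.
Their lower bound for the normalized smallest singular value is $\exp(-\Theta(d\log\log d))$,
while their worst example has size $\exp(-\Theta(d/\log d))$.
Bounds for $qN$ of order $d$ are given in \cite{KP07,KN20,Li24}.
More recent work treats clustered nodes \cite{DB26} and radial weights with Euclidean separation \cite{GFL26}.

Here we close the gap left in \cite{KNS21}.
For $d\ge2$ and $qN\ge2\log d+4$, Theorem~\ref{thm:main} bounds the squared smallest singular value from
below by $(N-5/q)^d$. This is the $d$-th power of the univariate bound, except for the constant $5$.
Theorem~\ref{thm:one} reduces this constant to $1+\eta$ for $qN\ge C_\eta d/\log d$.
Theorem~\ref{thm:barrier} shows that, for large $d$ and $\log d\le qN\le\sqrt d$, every band-limited minorant
of the cube loses a multiple of $\log d$ in place of the constant.
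Our proof works instead with complex weights.
We bound the weighted quadratic form from above along an analytic family of weights.
The two-constants theorem then carries a lower bound from a very smooth weight to an almost rectangular one.

\section{Preliminaries and previous results}

Let $\T:=\R/\Z$ and let $\Omega=\{\bt_1,\dots,\bt_M\}\subset\T^d$ consist of $M\ge2$ nodes, represented in $[0,1)^d$.
Their \emph{separation} is
\[
 q:=\min_{j\ne k}\ \min_{\br\in\Z^d}\|\bt_j-\bt_k+\br\|_\infty\in(0,\tfrac12].
\]
For $N\in\N$, we study the matrix
\begin{equation}\label{eq:A}
 \A:=\big(\e^{2\pi\ii\bnu\cdot\bt_j}\big)_{j=1,\dots,M;\ \bnu\in\{0,\dots,N-1\}^d}\in\C^{M\times N^d}.
\end{equation}
The minimum and the maximum of $\|\A^*\bu\|_2$ over unit vectors $\bu\in\C^M$ are $\smin(\A)$ and $\smax(\A)$,
and $\cond(\A):=\smax(\A)/\smin(\A)$. We abbreviate
\[
 s:=qN,\qquad \sinc t:=\frac{\sin\pi t}{\pi t},\qquad
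 \widehat w(t):=\int_\R w(x)\e^{-2\pi\ii xt}\dd x,
\]
and write $\chi_L$ for the indicator function of $[-L/2,L/2]$. Logarithms are natural.
The following theorem lists the known facts with which we compare our results.

\begin{thm}[{\cite[Thms.~2.1 and 3.5]{KNS21}, see also \cite{Mo15,AB19,KP07}}]\label{thm:known}
Let $qN>1$.
\begin{enumerate}
\item We have $\smax^2(\A)\le(N+1/q)^d$. If $d=1$, then also $\smin^2(\A)\ge N-1/q$.
\item For the equispaced nodes $\Omega=\frac1K\{0,\dots,K-1\}^d$, we have $q=1/K$ and
\[
 \smin^2(\A)=\big(K\lfloor N/K\rfloor\big)^d,\qquad \smax^2(\A)=\big(K\lceil N/K\rceil\big)^d .
\]
\item If $q(N-1)\ge(8\log d+14)/\pi$, then
\[
 \smin^2(\A)\ge\frac12\bigg(\frac{\sqrt2\,(N-1)}{3\e^2\sqrt{1+\log d}}\bigg)^d .
\]
\end{enumerate}
\end{thm}

Table~\ref{tab:comparison} places the new bounds next to the earlier ones.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.55}
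\begin{tabular}{l||c|c}
 & separation condition & lower bound for $N^{-d}\smin^2(\A)$\\ \hline\hline
\cite[Cor.~2.10]{KMPO18} & $q(N-1)>2\log d+3$ & positive\\ \hline
\cite[Thm.~3.5]{KNS21} & $q(N-1)\ge(8\log d+14)/\pi$ &
 $\frac12\Big(\frac{\sqrt2(1-1/N)}{3\e^2\sqrt{1+\log d}}\Big)^d$\\ \hline
Theorem~\ref{thm:main} & $qN\ge2\log d+4$ & $\big(1-\frac5{qN}\big)^d$\\ \hline
\cite[Thm.~2.3]{Li24}, $N$ odd & $q(N-1)\ge\alpha d$, $\alpha>1/\log2$ & $2-\e^{1/\alpha}$\\ \hline
Theorem~\ref{thm:one} & $qN\ge C_\eta d/\log d$ & $\big(1-\frac{1+\eta}{qN}\big)^d$
\end{tabular}
\caption{Separation conditions and the resulting lower bounds for $d\ge2$.}
\label{tab:comparison}
\end{table}

We use two classical tools. The first is the \emph{two-constants theorem} \cite[Sec.~4.3]{Ra95}.
Let $G$ be analytic with $|G|\le1$ in the half-plane $\re z>0$ and continuous on its closure, and let $0<b<X$. Then
\begin{equation}\label{eq:twoconst}
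 |G(X)|\le\max_{0\le z\le b}|G(z)|^{\omega},\qquad
 \omega:=\frac2\pi\arcsin\frac bX\ge\frac{2b}{\pi X}.
\end{equation}
Indeed, $z\mapsto\sqrt{z^2-b^2}$ maps the half-plane slit along $[0,b]$ conformally onto the half-plane,
and the slit corresponds to the segment from $-\ii b$ to $\ii b$. So $\omega$ is the harmonic measure of the slit at $X$.

The second tool, needed only in Section~\ref{sec:further}, is the pair of \emph{Selberg functions} \cite{Va85}.
For $L,\beta>0$ there are even continuous real functions $S_\pm(x)=O(x^{-2})$ with
\begin{equation}\label{eq:selberg}
\begin{gathered}
 S_-\le\chi_L\le S_+,\qquad \widehat S_\pm(0)=L\pm1/\beta,\qquad \widehat S_\pm(t)=0\ \text{ for }|t|\ge\beta,\\
 S_+(x)-S_-(x)=\sinc^2\big(\beta(x-L/2)\big)+\sinc^2\big(\beta(x+L/2)\big).
\end{gathered}
\end{equation}

\section{Main result via an analytic family of weights}

Kunis and Potts \cite{KP07} showed that B-spline weights on the frequencies make the Gram matrix
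diagonally dominant, by a packing argument.
We start from this idea and allow the weights to be complex.
From now on, $\bu\in\C^M$ is a unit vector with $\|\A^*\bu\|_2=\smin(\A)$.

\begin{definition}\label{def:weight}
A \emph{weight} is an even continuous function $w\colon\R\to\C$ with $|w(x)|+|\widehat w(x)|=O(x^{-2})$ as $|x|\to\infty$.
Its \emph{mass} is $m(w):=\widehat w(0)$, and we set
\[
 \Phi(w):=q^d\sum_{\bnu\in\Z^d}\bigg|\sum_{j=1}^Mu_j\e^{-2\pi\ii\bnu\cdot\bt_j}\bigg|^2
 \prod_{l=1}^d w\Big(q\big(\nu_l-\tfrac{N-1}2\big)\Big).
\]
Given a parameter $\delta\in(0,\frac12)$, the \emph{tail} of $w$ is the seminorm
\[
 \eps(w):=2\sum_{k=1}^\infty\ \max_{k-\delta\le t\le k+1-\delta}|\widehat w(t)|.
\]
We call $w$ \emph{$\mu$-peaked} if $|\widehat w(t)|\le\mu$ for $|t|\le\delta$ and
$|\widehat w(t)|\le\mu/2$ for $\delta\le|t|\le1-\delta$.
\end{definition}

\begin{lemma}\label{la:packing}
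Let $w$ be a weight with mass $m$ and tail $\eps$.
\begin{enumerate}
\item If $0\le w\le\chi_s$, then $0\le\Phi(w)\le q^d\smin^2(\A)$.
\item If $\widehat w(t)=0$ for $|t|\ge1$, then $\Phi(w)=m^d$.
\item If $w$ is $\mu$-peaked, then $|\Phi(w)-m^d|\le(\mu+\eps)^d-|m|^d$.
\item If $w$ is real and $m$-peaked with $m>0$, and if $x:=d\eps/m\le0.55$, then $\Phi(w)\ge m^d\e^{-5x/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $\nu\notin\{0,\dots,N-1\}$ we have $q|\nu-\frac{N-1}2|>s/2$, which gives i).

Poisson summation in each coordinate yields
\begin{equation}\label{eq:poisson}
 \Phi(w)=\sum_{j,k=1}^Mu_j\overline{u_k}\sum_{\br\in\Z^d}\ \prod_{l=1}^d
 \e^{-\pi\ii(N-1)qy_l}\,\widehat w(y_l),\qquad \by=\by_{j,k,\br}:=\frac{\bt_j-\bt_k+\br}q .
\end{equation}
The terms with $k=j$ and $\br=\boldsymbol 0$ add up to $m^d$.
For fixed $j$, the points $\by_{j,k,\br}$ include the origin and have mutual distance at least $1$ in the maximum norm.
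This proves ii).

For iii), consider the half-open unit intervals $I_\ell:=[\ell-\delta,\ell+1-\delta)$, $\ell\ge0$, and their reflections $-I_\ell$.
Give them the coefficients $\lambda(\pm I_0):=\mu/2$ and $\lambda(\pm I_\ell):=\sup_{I_\ell}|\widehat w|$ for $\ell\ge1$.
Since $[-\delta,\delta]$ lies in both $I_0$ and $-I_0$, we have
\[
 |\widehat w|\le\sum_I\lambda(I)\mathbf 1_I,\qquad \sum_I\lambda(I)=\mu+\eps .
\]
For fixed $j$, a Cartesian product of $d$ of these intervals contains at most one of the points $\by_{j,k,\br}$.
Expanding the product and removing the contribution of the origin, we get
\[
 \sum_{(k,\br)\ne(j,\boldsymbol 0)}\ \prod_{l=1}^d|\widehat w(y_l)|\le(\mu+\eps)^d-|m|^d .
\]
The same holds with the roles of $j$ and $k$ exchanged.
Now iii) follows from \eqref{eq:poisson} and $2|u_ju_k|\le|u_j|^2+|u_k|^2$.

In the situation of iv), part iii) gives $\Phi(w)\ge m^d(2-\e^x)$.
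The convex function $\e^x+\e^{-5x/2}$ equals $2$ at $x=0$ and is less than $1.99$ at $x=0.55$.
Hence $2-\e^x\ge\e^{-5x/2}$.
\end{proof}

To use iii) with $\mu=|m|$, we need $|\widehat w|$ to be largest at the origin.
This is clear for nonnegative weights, and the next lemma extends it to a complex neighbourhood of $\chi_s$.
A discrete inequality similar to \eqref{eq:cos} below is used by Mirek, Szarek and Wr\'obel
\cite[Lemma~2.1]{MSW26} for dimension-free maximal estimates.

\begin{lemma}\label{la:peak}
Let the weight $w$ vanish outside $[-s/2,s/2]$ and satisfy $\|\chi_s-w\|_1\le s/3$.
Then $|m(w)|\ge2s/3$ and $|\widehat w(t)|\le|m(w)|$ for all $t\in\R$.
\end{lemma}

\begin{proof}
Put $g:=\chi_s-w$ and $m:=m(w)$. Then $|m|\ge s-\|g\|_1\ge2s/3\ge2\|g\|_1$.
Fix $t$ and set $y:=\pi s|t|$ and $\varphi:=\sinc(st)$. We claim that
\begin{equation}\label{eq:cos}
 |\varphi-\cos2\pi xt|\le2(1-|\varphi|)\qquad\text{for }|x|\le s/2 .
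\end{equation}
If $y\ge\pi$, this holds because $|\varphi|\le1/3$.
If $y\le\pi$, then $\varphi\ge0$ and
\[
 0\le1-\cos2\pi xt\le1-\cos y\le3(1-\varphi).
\]
The last step is the Cusa--Huygens inequality $3\sin y\le y(2+\cos y)$, which holds since
$y-3\sin y/(2+\cos y)$ has derivative $(1-\cos y)^2/(2+\cos y)^2$.
Subtracting $1-\varphi$ gives \eqref{eq:cos}.

The function $\varphi-\cos2\pi xt$ has integral zero over $[-s/2,s/2]$, and $w$ is even. Therefore
\[
 |\widehat w(t)|=\bigg|\varphi m+\int_\R g(x)(\varphi-\cos2\pi xt)\dd x\bigg|
 \le|\varphi||m|+2(1-|\varphi|)\|g\|_1\le|m| .\qedhere
\]
\end{proof}

For the rest of this section we fix $\delta:=1/6$ and work with the following weights.

\begin{definition}\label{def:family}
For integers $1\le k\le s-4$, let
\[
 v_k:=\chi_{s-k}*\underbrace{\chi_1*\dots*\chi_1}_{k\text{ factors}},\qquad
 \eps_k:=\frac13\Big(\frac29\Big)^{k-1}.
\]
If $s\ge19.5$, we set $n:=\lfloor s/3-1/2\rfloor\ge6$ and, for $\re z\ge0$,
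\[
 w_z:=v_n+\sum_{k=4}^{n-1}a_k(z)^2\,(v_k-v_{k+1}),\qquad
 a_k(z):=\frac{L_k}{z+L_k},\qquad L_k:=2^{k-4}.
\]
\end{definition}

The family $w_z$ joins $w_0=v_4$, which has large mass, to $\lim_{z\to\infty}w_z=v_n$, which has a small tail.

\begin{lemma}\label{la:spline}
We have $\chi_s\ge v_1\ge v_2\ge\dots\ge0$ and $m(v_k)=s-k$.
Each $v_k$ is an $(s-k)$-peaked weight with $|\widehat v_k(t)|\le1/(\pi|t|)$ and $\eps(v_k)\le\eps_k$.
\end{lemma}

\begin{proof}
The monotonicity follows from $\chi_{L-1}*\chi_1\le\chi_L$. Moreover,
\[
 \widehat v_k(t)=\frac{\sin\pi(s-k)t}{\pi t}\,\sinc^k t .
\]
So $|\widehat v_k|\le s-k$ everywhere, and $|\widehat v_k(t)|\le6/\pi\le(s-k)/2$ for $|t|\ge1/6$.
We have $|\sinc t|\le2/9$ for $t\ge5/6$, because $\sinc(5/6)=0.190\ldots$ and the highest side lobe has height $0.217\ldots$.
Hence $\eps(v_k)\le(2/9)^{k-1}\eps(v_1)$. Finally, the convexity of $t^{-2}$ gives
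$\sum_{j\ge2}(j-1/6)^{-2}\le\int_{4/3}^\infty t^{-2}\dd t=3/4$, and thus
\[
 \eps(v_1)\le2\Big(\frac29\cdot\frac6{5\pi}+\frac3{4\pi^2}\Big)<\frac13 .\qedhere
\]
\end{proof}

\begin{lemma}\label{la:family}
Let $s\ge19.5$ and $\re z\ge0$.
\begin{enumerate}
\item We have $|m(w_z)|\ge2s/3$, and $w_z$ is $|m(w_z)|$-peaked.
\item The tail satisfies $\eps(w_z)\le\eps_n+\frac{11}9\sum_{k=4}^{n-1}\eps_k|a_k(z)|^2$.
\item If $z$ is real, then $0\le w_z\le\chi_s$ and $m(w_z)\ge s-4-4z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $v_k-v_{k+1}$ are nonnegative with integral $1$, and
\begin{equation}\label{eq:defect}
 \chi_s-w_z=(\chi_s-v_4)+\sum_{k=4}^{n-1}(1-a_k^2)(v_k-v_{k+1}).
\end{equation}
First let $z=\ii y$ with $y\in\R$, and put $c_k:=|a_k|^2=\re a_k=L_k^2/(L_k^2+y^2)\in(0,1]$.
Then $c_{k+1}=4c_k/(1+3c_k)$ and
\[
 |1-a_k^2|=\sqrt{(1-c_k)(1+3c_k)}\le1+c_k-\frac32c_k^2
 =1+\frac{c_{k+1}-c_k}2-\frac{c_k(1-3c_k)^2}{2(1+3c_k)} .
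\]
Summation gives $\sum_{k=4}^{n-1}|1-a_k^2|\le n-4+\frac12$ on the imaginary axis.
This sum is bounded and subharmonic in the half-plane, so the estimate holds for all $\re z\ge0$.
By \eqref{eq:defect}, we obtain $\|\chi_s-w_z\|_1\le n+\frac12\le s/3$.
Lemma~\ref{la:peak} now shows $|m(w_z)|\ge2s/3$ and $|\widehat w_z|\le|m(w_z)|$.

Next write $w_z=\sum_{k=4}^np_kv_k$. For $z\ne0$, the $p_k$ are the increments of $L\mapsto L^2/(z+L)^2$
between the points $0,L_4,\dots,L_{n-1},\infty$. Hence
\[
 \sum_{k=4}^n|p_k|\le\int_0^\infty\frac{2|z|L}{|z+L|^3}\dd L
 \le\int_0^\infty\frac{2|z|L}{(|z|^2+L^2)^{3/2}}\dd L=2,
\]
and for $z=0$ the sum equals $1$.
For $|t|\ge1/6$, this gives $|\widehat w_z(t)|\le12/\pi\le s/3\le|m(w_z)|/2$, which completes i).

Part ii) follows from $\eps(v_k-v_{k+1})\le\eps_k+\eps_{k+1}=\frac{11}9\eps_k$.
For real $z\ge0$ we have $0<a_k\le1$, so $v_n\le w_z\le v_4$.
Also $1-a_k^2\le2z/L_k$ and $\sum_{k\ge4}1/L_k=2$, so \eqref{eq:defect} gives iii).
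\end{proof}

\begin{thm}\label{thm:main}
Let $d\ge2$ and suppose that the nodes of the matrix $\A$ in \eqref{eq:A} satisfy
\[
 qN\ge2\log d+4 .
\]
Then $qN>5$ and
\[
 \smin(\A)\ge\Big(N-\frac5q\Big)^{d/2},\qquad
 \cond(\A)\le\Big(\frac{qN+1}{qN-5}\Big)^{d/2}\le\exp\Big(\frac{3d}{qN-5}\Big).
\]
\end{thm}

\begin{proof}
The assumption gives $s>5$ and $d\le\e^{s/2-2}$.
By Theorem~\ref{thm:known}~i), it suffices to prove $q^d\smin^2(\A)\ge(s-5)^d$. Note that $\eps_4=8/2187$.

If $s<19.5$, a single weight suffices. Take $k=1$ for $s<8$ and $k=4$ otherwise.
The quantity $d\eps_k/(s-k)$ is at most $\eps_k\e^{s/2-2}/(s-k)$, which increases with $s$ for $s\ge k+2$.
In the two cases it is therefore at most $\e^2/21<0.36$ and $\eps_4\e^{7.75}/15.5<0.55$, respectively.
Lemma~\ref{la:packing}~i), iv) and Lemma~\ref{la:spline} yield
\[
 q^d\smin^2(\A)\ge\Phi(v_k)\ge(s-k)^d\exp\Big(-\frac{5d\eps_k}{2(s-k)}\Big)
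 \ge\Big(s-k-\frac52\eps_k\Big)^d\ge(s-5)^d .
\]

Now let $s\ge19.5$. With $\kappa:=3d/(2s)$, define
\[
 H(z):=\frac{\Phi(w_z)}{m(w_z)^d},\qquad
 E(z):=\eps_n+\frac{11}9\sum_{k=4}^{n-1}\eps_ka_k(z),\qquad
 G(z):=H(z)\e^{-\kappa E(z)} .
\]
Both $\Phi(w_z)$ and $m(w_z)$ are polynomials in the $a_k(z)$, and $m(w_z)\ne0$.
So $G$ is analytic in a neighbourhood of the closed right half-plane.
There we have $|a_k|^2\le\re a_k$. Lemma~\ref{la:packing}~iii) and Lemma~\ref{la:family}~i), ii) thus give
\[
 |H(z)|\le\Big(1+\frac{\eps(w_z)}{|m(w_z)|}\Big)^d\le\e^{\kappa\eps(w_z)}\le\e^{\kappa\re E(z)},
\]
that is, $|G|\le1$.

Next we bound $G$ from below at the point $X:=\sqrt{11\eps_4/\eps_n}>1$. From $a_k(X)\le2^{k-4}/X$ we get
\[
 \eps(w_X)\le\eps_n+\frac{11\eps_4}{9X^2}\sum_{j\ge0}\Big(\frac89\Big)^j=2\eps_n,\qquad
 E(X)\le\eps_n+\frac{11\eps_4}{9X}\sum_{j\ge0}\Big(\frac49\Big)^j=\eps_n+\frac{11\eps_4}{5X}.
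\]
Since $2/9<\e^{-3/2}$ and $n-1>s/3-5/2$, we have $3d\eps_n\le\e^{s/2-2}\,\e^{-s/2+15/4}=\e^{7/4}$. Hence
\[
 \frac{d\,\eps(w_X)}{m(w_X)}\le2\kappa\eps_n\le\frac{\e^{7/4}}{19.5}<0.55,
\]
and Lemma~\ref{la:packing}~iv) gives $H(X)\ge\e^{-5\kappa\eps_n}$.
As $n\ge6$, we have $X\eps_n=\sqrt{11\eps_4\eps_n}\le\frac29\sqrt{11}\,\eps_4$. Altogether,
\[
 0\le-X\log G(X)\le\kappa\Big(6X\eps_n+\frac{11}5\eps_4\Big)
 \le\Big(\frac43\sqrt{11}+\frac{11}5\Big)\kappa\eps_4\le7\kappa\eps_4 .
\]

Finally, we apply \eqref{eq:twoconst} with $b=1/8$, so that $1/\omega\le4\pi X$. It provides a point $z\in[0,1/8]$ with
\[
 \log|H(z)|\ge\log|G(z)|\ge4\pi X\log G(X)\ge-42\pi\eps_4\,\frac ds\ge-\frac d{2s}.
\]
For this $z$, Lemma~\ref{la:family}~iii) and Lemma~\ref{la:packing}~i) give
\[
 q^d\smin^2(\A)\ge\Phi(w_z)=m(w_z)^d|H(z)|\ge\Big(s-\frac92\Big)^d\Big(1-\frac1{2s}\Big)^d\ge(s-5)^d .\qedhere
\]
\end{proof}

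\begin{remark}\label{rem:sharp}
For $d\ge2$, the assumption of Theorem~\ref{thm:known}~iii) implies that of Theorem~\ref{thm:main}.
It also implies $qN>6.2$, so that $1-5/(qN)>0.19$, while $\sqrt2/(3\e^2)<0.064$.
The new bound is thus larger in every dimension $d\ge2$.

To see that it has the right form, take the equispaced nodes from Theorem~\ref{thm:known}~ii) and
$N=\rho K-1$ with integers $\rho,K\ge2$. Then $qN=\rho-q$ and
\begin{equation}\label{eq:example}
 \smin^2(\A)=\Big(N-\frac{1-q}q\Big)^d,\qquad
 \cond(\A)=\Big(\frac\rho{\rho-1}\Big)^{d/2}\ge\e^{d/(2\rho)} .
\end{equation}
Letting $K\to\infty$ shows that in no dimension can $5$ be replaced by a constant below $1$.
With $\rho=\lceil2\log d\rceil+5$, we see that the supremum of $\cond(\A)$ over all $\Omega$ and $N$ with
$qN\ge2\log d+4$ satisfies
\[
 \frac d{4\log d+12}\le\log\sup\cond(\A)\le\frac{3d}{2\log d-1}.
\]
\end{remark}

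\section{Further results}\label{sec:further}

Under a stronger separation condition, which is still sublinear in $d$, the constant $5$ can be brought
arbitrarily close to its lower limit $1$.
The idea is to add a band-limited function that cancels the negative part of Selberg's minorant,
and to show that this hardly changes $\Phi$.

\begin{thm}\label{thm:one}
For every $\eta\in(0,1]$ there is a constant $C_\eta$ such that $d\ge2$ and $qN\ge C_\eta d/\log d$ imply
\[
 \smin(\A)\ge\Big(N-\frac{1+\eta}q\Big)^{d/2}.
\]
\end{thm}

\begin{proof}
We have $s\ge C_\eta\sqrt d$, so by the choice of $C_\eta\ge1$ we may assume that $s$ is large in terms of $\eta$.
We use Definition~\ref{def:weight} with $\delta:=\eta/5$, and put $\beta:=1-\delta$ and $L:=s-2\delta$.
The weight $w:=\delta^{-1}\chi_{s-\delta}*\chi_\delta$ satisfies $\chi_L\le w\le\chi_s$.
It has mass $m=s-\delta$ and $\widehat w(t)=m\sinc(mt)\sinc(\delta t)$. Hence
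\begin{equation}\label{eq:wbound}
 \eps(w)\le\frac2{\pi^2\delta}\sum_{k\ge1}\frac1{(k-1/2)^2}=\frac1\delta,\qquad
 |\widehat w(t)|\le m-c_1s\min\{1,s^2t^2\},
\end{equation}
where $c_1,c_2,c_3$ denote positive absolute constants.

With the functions from \eqref{eq:selberg}, let
\[
 \lambda:=\frac{L-1/\beta}{L+1/\beta}\in(0,1),\qquad
 R:=\lambda S_+-S_-=\lambda(S_+-\chi_L)+(\chi_L-S_-)-(1-\lambda)\chi_L .
\]
Then $R$ is a weight with mass and tail zero, and $w+R\ge\lambda S_+\ge0$. Lemma~\ref{la:packing}~ii) gives
\begin{equation}\label{eq:p1}
 \Phi(w+R)\ge\Phi(\lambda S_+)=(L-1/\beta)^d\ge(s-1-4\delta)^d .
\end{equation}

We have $|R|\le U:=S_+-S_-+(1-\lambda)\chi_L$, where $(1-\lambda)L\le2/\beta$ and
\[
 \widehat U(t)=\frac2\beta\max\Big\{0,1-\frac{|t|}\beta\Big\}\cos(\pi Lt)+(1-\lambda)L\sinc(Lt).
\]
Thus $|\widehat R|\le\widehat U(0)\le5$. Since $R$ is even and has mass zero, also
\[
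 |\widehat R(t)|\le\int_\R U(x)(1-\cos2\pi xt)\dd x=\widehat U(0)-\widehat U(t)\le c_2(|t|+s^2t^2).
\]
As $|t|\le s^{-2}+s^2t^2$, these two bounds give $|\widehat R(t)|\le c_3(s^{-2}+\min\{1,s^2t^2\})$.

Let $z\in\C$ with $|z|\le\sqrt s$. For large $s$, the last estimate and \eqref{eq:wbound} show that
$|\widehat w+z\widehat R|\le m+1$ everywhere.
For $|t|\ge\delta$ we have $|\widehat w(t)+z\widehat R(t)|\le1/(\pi\delta)+5\sqrt s\le m/2$.
So $w+zR$ is $(m+1)$-peaked, with mass $m$ and tail at most $1/\delta$.
With $B:=1+1/\delta$, Lemma~\ref{la:packing}~iii) yields
\[
 |\Phi(w+zR)-m^d|\le(m+B)^d-m^d\le dB(s+B)^{d-1}.
\]
The Schwarz lemma, applied to the polynomial $\Phi(w+zR)-\Phi(w)$ on this disc, now gives
\[
 |\Phi(w+R)-\Phi(w)|\le\frac{2dB}{\sqrt s}(s+B)^{d-1}.
\]

The assumption implies $\log d\le2\log s$ and therefore $d\le2s\log s/C_\eta$.
For $C_\eta\ge16(B+2)$ and large $s$, we obtain
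\[
 \Big(\frac{s+B}{s-2}\Big)^{d-1}\le\exp\Big(\frac{2(B+2)d}s\Big)\le s^{1/4}\le\frac{\delta\sqrt s}{2B}.
\]
Together with \eqref{eq:p1}, Lemma~\ref{la:packing}~i) and the mean value theorem, this shows
\[
 q^d\smin^2(\A)\ge\Phi(w)\ge(s-1-4\delta)^d-d\delta(s-2)^{d-1}\ge(s-1-5\delta)^d .\qedhere
\]
\end{proof}

In particular, equispaced nodes are asymptotically the worst case for the smallest singular value
under every linear separation condition.

\begin{corollary}\label{cor:linear}
Fix $\alpha>0$. The infimum of $N^{-d/2}\smin(\A)$ over all $\Omega\subset\T^d$ and $N$ with $qN\ge\alpha d$
tends to $\e^{-1/(2\alpha)}$ as $d\to\infty$.
\end{corollary}

\begin{proof}
For each $\eta\in(0,1]$ and all large $d$, Theorem~\ref{thm:one} bounds the infimum from below by $(1-\frac{1+\eta}{\alpha d})^{d/2}$.
Taking $\rho=\lceil\alpha d\rceil+1$ and $K\to\infty$ in \eqref{eq:example} bounds it from above by $(1-1/\rho)^{d/2}$.
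Let $d\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{remark}
For $\alpha=4$ the limit is $0.882\ldots$, which is less than the constant $0.9$ stated for $qN>4d$ and even $N$
in \cite[Thm.~4.2]{KNS21}. That constant is slightly too large.
Theorem~\ref{thm:known}~ii) with $d=2$, $K=100$ and $N=898$ gives $qN=8.98$ and $\smin(\A)=800<0.9N$.
\end{remark}

The bounds in \cite[Thm.~3.5]{KNS21} and \cite[Thm.~2.3]{Li24} rest on minorants.
In our scaling, a \emph{minorant} is a continuous real function $F\in L^1(\R^d)$ whose Fourier transform is supported
in $[-1,1]^d$ and which lies below the indicator function of $Q:=[-s/2,s/2]^d$.
By Poisson summation, it gives $q^d\smin^2(\A)\ge\int F$.
For $s=2$ and large $d$, no minorant has positive integral \cite{CGK17}.
The next result shows that Theorem~\ref{thm:main} cannot be reached by a better choice of $F$.

\begin{thm}\label{thm:barrier}
There are absolute constants $c>0$ and $d_0$ such that, for $d\ge d_0$ and $\log d\le s\le\sqrt d$,
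every minorant satisfies
\[
 \int_{\R^d}F(\bx)\dd\bx\le(s-c\log d)^d .
\]
\end{thm}

\begin{proof}
We may assume $\int F>0$. Let $F_+:=\max\{F,0\}$ and $P:=\int F_+$.
Then $\int_{\R^d\setminus Q}|F|\le P$ and $\|F\|_1\le2P$. Put
\[
 \ell:=\Big\lfloor\frac{\log d}{4\log9}\Big\rfloor,\qquad \tau:=\frac{9^{-4}}{2\pi},\qquad
 I:=\Big(\frac s2-\ell\tau,\frac s2\Big]\subset\Big[-\frac s2,\frac s2\Big].
\]
On almost every line parallel to a coordinate axis, $F$ restricts to an integrable function $h$ of exponential type at most $2\pi$.
Let $Th:=h(\cdot+\tau)$. By Bernstein's inequality $\|h'\|_1\le2\pi\|h\|_1$, the operator $1-T$ has norm at most $9^{-4}$ on such functions.
Consider the identity
\[
 h=\sum_{k=0}^{2\ell}\binom{2\ell}kT^k(1-T)^{2\ell-k}h .
\]
On $I$, the terms with $k\ge\ell$ involve only values of $h$ on $(s/2,\infty)$, with coefficients of total modulus at most $3^{2\ell}$.
The remaining terms have total $L^1$-norm at most $4^\ell9^{-4\ell}\|h\|_1$. Hence
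\[
 \int_I|h|\le9^\ell\int_{s/2}^\infty|h|+9^{-3\ell}\|h\|_1 .
\]
We integrate the other variables over $[-s/2,s/2]^{d-1}$ and sum over the $d$ directions.
The $d$ regions arising from the first term on the right are disjoint and lie outside $Q$.
If $Z(\bx)$ denotes the number of coordinates of $\bx$ in $I$, then $d^{1/4}/9<9^\ell\le d^{1/4}$ gives
\[
 \int_QZF_+\le\big(9^\ell+2d\,9^{-3\ell}\big)P\le1459\,d^{1/4}P .
\]
Jensen's inequality for the density $F_+/P$ and the bound $F_+\le1$ yield
\[
 P\exp\big(-1459\,d^{1/4}\big)\le\int_Q\e^{-Z}F_+\le\big(s-(1-\e^{-1})\ell\tau\big)^d .
\]
Since $s\le\sqrt d$, it follows that $P^{1/d}\le s-\ell\tau/2+O(d^{-1/4})$. This proves the claim, as $\int F\le P$.
\end{proof}

Two questions are not settled here.
Under logarithmic separation, we only locate the best constant in Theorem~\ref{thm:main} between $1$ and $5$.
We also do not decide whether $qN$ has to grow with $d$ at all to guarantee full rank.

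\end{document}
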